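# Optimal Approximation of Bilevel Problems via Small-Penalty Minimax Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax reformulation of a bilevel problem becomes exact as its penalty tends to infinity, and its convergence theory concerns large penalties. The multi-stage algorithm built on it nevertheless starts from a small penalty. We ask what these early stages compute. We consider smooth, strongly convex outer and inner losses with condition numbers $\kappa_1$ and $\kappa_2$, and hyperparameters that enter the inner loss linearly. For this class we determine the exact critical penalty. Below it, every stationary point is within a dimension-free factor of the *global* bilevel optimum, and later stages keep this guarantee. Above it, there can be exponentially many spurious local minima. We then show that a linearized minimax step at one particular finite penalty attains the approximation ratio $1+\kappa_1(\kappa_2-1)^2/(4\kappa_2)$, up to an arbitrarily small error, and that every smaller ratio is NP-hard.

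## 1 Introduction

Bilevel optimization is a standard model for tuning many hyperparameters at once, for instance one weight decay per parameter or one weight per training example. With a validation loss $L_1$ and a training loss $L_2$, the problem is

$$\mathcal L^*=\min_{\lambda\in\Lambda}\ \mathcal L(\lambda):=L_1(u^*(\lambda))\qquad\text{s.t.}\qquad u^*(\lambda)=\arg\min_{u\in\mathbb R^d}L_2(u,\lambda).\tag{1}$$

Wang, Pan, Pi and Zhang (2023) replace (1) by the minimization of

$$\Gamma^\alpha(\lambda)=\min_\omega\max_u\ L_1(\omega)+\alpha\big(L_2(\omega,\lambda)-L_2(u,\lambda)\big).\tag{2}$$

Their algorithm, MinimaxOPT, raises the penalty $\alpha$ from stage to stage. Their analysis treats a finite $\alpha$ as a source of error, which leaves three points open:

1. In their one-dimensional Example 1, the reformulation recovers the optimal hyperparameter for every $\alpha>0$.
2. Their experiments start from penalties as small as $0.05$, but their convergence theorems require a large one.
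3. Those theorems give stationarity, which says little about the validation loss when $\mathcal L$ is nonconvex.

This paper asks what a small penalty is good for. The answer is:

> *A small penalty removes the bad local minima of the bilevel problem, and it comes close to the best guarantee that any efficient method can have.*

**Related work.** Most of the theory of (2) concerns stationary points at large $\alpha$ (Kwon et al., 2023; Shen and Chen, 2023; Chen et al., 2023). The stochastic rate $\epsilon^{-6}$ for that task is now known to be optimal (Gu et al., 2026; Wu et al., 2026). For gap-function penalties, Kalmoun (2026) finds sharp thresholds above which the penalized and original problems share their local minimizers. We study the opposite regime, in which bad local minimizers disappear.

Global bilevel optimization is hard in general (Aswani et al., 2018; Bolte et al., 2024). Xiao and Chen (2024) argue that the penalized landscape can be the more benign one. They prove global convergence under Polyak–Łojasiewicz conditions on the penalized objective, and verify these for two linear models. For a residual penalty in PDE inversion, van Leeuwen and Herrmann (2016) observe numerically that a finite penalty reduces sensitivity to the starting point.

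The closest work uses the convex surrogate $L_2(\bar\omega,\lambda)-\min_uL_2(u,\lambda)$, where $\bar\omega$ minimizes $L_1$. It is the suboptimality loss of inverse optimization (Mohajerin Esfahani et al., 2018) and the Bregman surrogate of Geiping and Moeller (2019), and it corresponds to $\alpha\to0$ in (2). Both papers show that it majorizes the prediction error. Combined with smoothness, this gives the approximation ratio $\kappa_1\kappa_2$, the best earlier guarantee we know for our class.

### 1.1 Contributions

- We find the exact penalty $\alpha_c$ below which all stationary points of (2) have a bounded approximation ratio (Theorem 1). Raising the penalty afterwards preserves the ratio (Theorem 4).
- We determine the optimal polynomial-time ratio, assuming P $\ne$ NP. It is $\rho^*=1+\kappa_1(\kappa_2-1)^2/(4\kappa_2)$, and a first-order variant of the minimax step attains it (Theorems 2 and 3).
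- This ratio is always below $\kappa_1\kappa_2$, and the gap can be arbitrarily large. For $\kappa_1=10^4$ and $\kappa_2=1.02$, the guarantee improves from $10200$ to less than $2$.

## 2 Proposed Problem and Method

**Assumption 1.**

1. $\Lambda\subset\mathbb R^p$ is compact and convex, with diameter $R$.
2. $L_1$ does not depend on $\lambda$, and is $\mu_1$-strongly convex and $\ell_1$-smooth.
3. $L_2(u,\lambda)=h_0(u)+\langle\lambda,h(u)\rangle$ with $h_0,h$ continuously differentiable. For each $\lambda\in\Lambda$ it is $\mu_2$-strongly convex and $\ell_2$-smooth in $u$, where $\mu_2<\ell_2$.

Weight decay and data reweighting both have this linear form, the latter with the weights themselves as variables. Example 1 of Wang et al. satisfies the whole assumption.

We subtract a constant so that $\min L_1=0$. All ratios therefore refer to the excess validation loss, and they imply the same ratios for any nonnegative original loss. Write

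$$\kappa_i=\ell_i/\mu_i,\qquad S=\ell_2+\mu_2,\qquad D=\ell_2-\mu_2,\qquad P=\ell_2\mu_2 .$$

Let $J$ be the Jacobian of $h$, and let $B>0$ bound $\|J(u^*(\lambda))\|$ on $\Lambda$. If $\omega_\alpha^*(\lambda)$ is the minimizer in (2), Danskin's theorem gives

$$\nabla\Gamma^\alpha(\lambda)=\alpha\big(h(\omega^*_\alpha(\lambda))-h(u^*(\lambda))\big).\tag{3}$$

We set $\Gamma^\infty=\mathcal L$, and call $\lambda$ *stationary* if $\langle\nabla\Gamma^\alpha(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Lambda$.

**Theorem 1 (Critical penalty).** *Let*

$$\alpha_c=\frac{\mu_1}{\ell_2+\mu_2-2\sqrt{(1+1/\kappa_1)\,\ell_2\mu_2}},$$

*with $\alpha_c=\infty$ if the denominator is not positive. Under Assumption 1:*

1. *If $0<\alpha<\alpha_c$, every stationary point of $\Gamma^\alpha$ satisfies $\mathcal L(\lambda)\le C_\alpha\mathcal L^*$, where $C_\alpha$ depends only on $\alpha,\mu_1,\ell_1,\mu_2,\ell_2$. If $t=\alpha\ell_2/\mu_1<1$, one may take*
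$$C_\alpha=\frac{(\kappa_1\kappa_2+t)(1+t)}{(1-t)^2}.$$
2. *If $\alpha_c<\alpha\le\infty$, then for every $p$ there is a quadratic instance on $\Lambda=[0,1]^p$ with $\mathcal L^*=0$ in which all $2^p$ vertices are strict local minimizers of $\Gamma^\alpha$, and $\mathcal L>0$ at all but one of them. For $\alpha=\alpha_c<\infty$ the same holds with stationary points in place of strict local minimizers.*

For example, any $\alpha\le\mu_1/(4\ell_2)$ gives $C_\alpha\le3\kappa_1\kappa_2$. If some hyperparameter attains the minimum of $L_1$, then every stationary point below $\alpha_c$ solves (1) exactly. The convergence theory of Wang et al. requires $\alpha>2\ell_1/\mu_2$, and that whole range lies above $\alpha_c$ once $\kappa_2\ge7$.

To obtain the best ratio, we make two changes. In (2) we replace the inner gap by an isotropic quadratic, and in (3) we linearize $h$. Put

$$m=\frac{2P}{S},\qquad \alpha^*=\frac{2\mu_1S}{D^2}.$$

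With $u=u^*(\lambda)$, define

$$M(\lambda)=\min_\omega\Big\{L_1(\omega)+\frac{\alpha^*m}{2}\|\omega-u\|^2\Big\},\qquad s(\lambda)=\alpha^*J(u)(\tilde\omega-u),\tag{4}$$

where $\tilde\omega$ attains the minimum.

**Theorem 2 (Optimal ratio).** *Let*
$$\rho^*=1+\kappa_1\frac{(\kappa_2-1)^2}{4\kappa_2}.$$

1. *Under Assumption 1, for all $\lambda,\lambda'\in\Lambda$,*
$$\mathcal L(\lambda')\ge M(\lambda)+\langle s(\lambda),\lambda'-\lambda\rangle\qquad\text{and}\qquad\mathcal L(\lambda)\le\rho^*M(\lambda).\tag{5}$$
2. *Fix rationals $0<\mu_1\le\ell_1$, $0<\mu_2<\ell_2$ and $1\le\rho<\rho^*$. Given a rational quadratic instance of Assumption 1 and a rational $V>0$, it is NP-hard to distinguish $\mathcal L^*\le V$ from $\mathcal L^*>\rho V$. This holds even if $\Lambda$ is a box and $B,R,1/V$ are polynomially bounded in the input size.*

Thus $s(\lambda)$ acts like a subgradient: it defines an affine lower bound on $\mathcal L$ over all of $\Lambda$. Both algorithms below are projected descent methods.

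> **Algorithm 1: One-Stage Isotropic MinimaxOPT**
>
> **Input:** $\lambda_0\in\Lambda$ and a step size $\eta$.
>
> For $k=0,\dots,K-1$: compute $u^*(\lambda_k)$ and $\tilde\omega$, and set $\lambda_{k+1}=\mathrm{Proj}_\Lambda(\lambda_k-\eta\,s(\lambda_k))$.
>
> **Output:** the iterate with the smallest $\mathcal L$.

> **Algorithm 2: Multi-Stage MinimaxOPT** (Wang et al., with projection and solved inner loops)
>
> **Input:** $\lambda_0^0\in\Lambda$, penalties $0<\alpha_0\le\dots\le\alpha_N$ and step sizes $\eta_i$.
>
> For $i=0,\dots,N$ and $k=0,\dots,K_i-1$: set $\lambda^i_{k+1}=\mathrm{Proj}_\Lambda(\lambda_k^i-\eta_i\nabla\Gamma^{\alpha_i}(\lambda^i_k))$, using (3).
>
> Each stage starts from the last iterate of the previous stage.

**Comparison with current algorithms.** We have $s(\lambda)=-J(u)\nabla L_1(\tilde\omega)/m$. This is the hyper-gradient with the inner Hessian replaced by $mI$, and with $\nabla L_1$ evaluated at $\tilde\omega$ instead of $u$. The first replacement is the $T_1$–$T_2$ heuristic of Luketina et al. (2016), one of the baselines of Wang et al. Such directions are usually justified as descent directions for well-conditioned problems (Fung et al., 2022). Here the resulting direction gives an optimal global guarantee. By Theorem 1(2), descent along the exact hyper-gradient has no finite ratio when $\alpha_c<\infty$, which is equivalent to $\rho^*>2$.

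### 2.1 Inexact and Stochastic Extension

In both algorithms we allow an arbitrary error $e$ to be added to each search direction, and write $\delta=R\sum\|e\|$, summed over the run. The bounds below hold pathwise, so they also hold in expectation for minibatch errors. The inner problems are smooth and strongly convex. Hence, if $J$ is Lipschitz, logarithmically many exact inner gradient steps make each error inverse-polynomially small.

**Remark 1.** An invertible linear change of the model parameters does not change $\Gamma^\alpha$. Theorem 1(1) may therefore be applied in the most favorable Euclidean norm. For a least-squares validation loss one can take $\kappa_1=1$, and $\kappa_2$ then measures only the mismatch between the training and validation Hessians.

## 3 Preliminaries and Theoretical Analysis

**Definition 1.** A differentiable function $F$ is *$\mu$-strongly convex*, for $\mu>0$, if $F-\frac\mu2\|\cdot\|^2$ is convex. It is *$\ell$-smooth* if $\nabla F$ is $\ell$-Lipschitz.

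For such an $F$ with minimizer $z$, we use the following standard bounds without comment:

$$\tfrac\mu2\|x-z\|^2\le F(x)-F(z)\le\tfrac\ell2\|x-z\|^2,\qquad \tfrac1{2\ell}\|\nabla F(x)\|^2\le F(x)-F(z)\le\tfrac1{2\mu}\|\nabla F(x)\|^2 .$$

Assumption 1 is in force throughout. The first lemma describes the landscape below the critical penalty.

**Lemma 1.** *If $0<\alpha<\alpha_c$, there are $c_1,c_2>0$, depending only on $\alpha,\mu_1,\ell_1,\mu_2,\ell_2$, such that for all $\lambda,\lambda'\in\Lambda$,*

$$\langle\nabla\Gamma^\alpha(\lambda),\lambda-\lambda'\rangle\ge c_1\Gamma^\alpha(\lambda)-c_2\mathcal L(\lambda').$$

*If $t=\alpha\ell_2/\mu_1<1$, one may take $c_1=\frac{1-t}{1+t}$ and $c_2=\frac t{1-t}$.*

When $\mathcal L^*=0$, this says that $\Gamma^\alpha$ is quasar-convex in the sense of Hinder et al. (2020). The second lemma compares different penalties and bounds the curvature.

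**Lemma 2.** *Let $A_\alpha=1+\ell_1/(\alpha\mu_2)$. For all $\alpha>0$ and $\lambda,\lambda'\in\Lambda$:*

*(i) $\Gamma^\alpha(\lambda)\le\mathcal L(\lambda)\le A_\alpha\Gamma^\alpha(\lambda)$, and $A_\alpha\Gamma^\alpha(\lambda)$ is nonincreasing in $\alpha$.*

*(ii) $\Gamma^\alpha(\lambda')\le\Gamma^\alpha(\lambda)+\langle\nabla\Gamma^\alpha(\lambda),\lambda'-\lambda\rangle+\frac{\alpha B^2}{2\mu_2}\|\lambda'-\lambda\|^2$.*

The constant in Theorem 1 is $C_\alpha=A_\alpha c_2/c_1$.

### 3.1 One-stage Algorithm

**Theorem 3.** *Let $0<\epsilon<1$ and $\eta=\epsilon m^2/(\ell_1B^2)$. Algorithm 1 satisfies*

$$\min_{k<K}\mathcal L(\lambda_k)\le\frac{\rho^*}{1-\epsilon}\Big(\mathcal L^*+\frac{\ell_1B^2R^2}{2\epsilon m^2K}+\frac\delta K\Big).$$

On the instances of Theorem 2(2), each step consists of solving linear systems and projecting onto a box. The distinguishing problem there is therefore solvable in polynomial time for every fixed $\rho>\rho^*$. So $\rho^*$ is the exact threshold.

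### 3.2 Multi-stage Algorithm

**Theorem 4.** *Run Algorithm 2 with $\eta_i=\mu_2/(\alpha_iB^2)$.*

1. *If $\bar\lambda$ is an iterate of stage $i$, every later iterate $\lambda$ satisfies $\mathcal L(\lambda)\le A_{\alpha_i}(\Gamma^{\alpha_i}(\bar\lambda)+\delta)$.*
2. *If $\alpha_0<\alpha_c$, then, with $c_1$ taken at $\alpha_0$, every iterate from the end of stage $0$ onward satisfies*
$$\mathcal L(\lambda)\le C_{\alpha_0}\mathcal L^*+A_{\alpha_0}\Big(\frac{\Gamma^{\alpha_0}(\lambda_0^0)+R^2/(2\eta_0)+\delta}{c_1K_0}+\delta\Big).$$
3. *In each stage, $\min_{k<K_i}\|\lambda^i_{k+1}-\lambda^i_k\|^2/\eta_i^2\le2(\Gamma^{\alpha_i}(\lambda^i_0)+\delta)/(\eta_iK_i)$.*

For $\alpha_i=\alpha_0\tau^i$, the step sizes are $\eta_0/\tau^i$, which is the decay that Wang et al. use in their experiments. The first stage secures a global guarantee, and the later stages reach stationarity at large penalties without losing it. By part 1, one can also start Algorithm 2 from the output of Algorithm 1 with $\alpha_0=\ell_1/(\epsilon\mu_2)$. This retains the optimal ratio up to a factor $1+\epsilon$.

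## 4 A Numerical Example

The following instance can be computed by hand. Let $\Lambda=[0,1]$, $L_1(u)=\frac12\|u\|^2$, $u_0=(2,\sqrt6)$, and

$$L_2(u,\lambda)=\frac{1-\lambda}2(u-u_0)^\top H_+(u-u_0)+\frac\lambda2u^\top H_-u,\qquad H_\pm=\begin{pmatrix}2&\pm\sqrt6\\ \pm\sqrt6&7\end{pmatrix}.$$

Here $\mu_1=\ell_1=\mu_2=1$ and $\ell_2=8$, so $\alpha_c=1$ and $\rho^*=81/32$. We have $\mathcal L(0)=5$ and $\mathcal L(1)=0$. Formula (10) in Appendix A gives

$$(\Gamma^\alpha)'(0)=\frac{\alpha\,(128\alpha^3-64\alpha^2-314\alpha-50)}{(1+\alpha)^2(1+8\alpha)^2}.$$

This is positive for all $\alpha\ge2$ and tends to $\mathcal L'(0)=2$. Started at $\lambda=0$, exact hyper-gradient descent never moves, and neither does Algorithm 2 with $\alpha_0\ge2$ and $\delta=0$. With any $\alpha_0<1$, Theorem 4 gives $\mathcal L=O(1/K_0)$ from every starting point.

## 5 Conclusion

Below an explicit critical penalty, the minimax reformulation turns local search into a global approximation algorithm, and the multi-stage schedule keeps the guarantee. An isotropic version of its step attains the best ratio possible in polynomial time unless P $=$ NP.

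The results need strong convexity at both levels, so they do not cover neural networks. Some assumption of this kind is necessary, because $\rho^*$ is unbounded in each condition number. The lower bounds concern the whole class of Assumption 1. Subclasses such as diagonal weight decay may admit better ratios.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.
- M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Math. Programming*, 1995.
- J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372, 2024.
- L. Chen, Y. Ma, J. Zhang. Near-optimal fully first-order algorithms for finding stationary points in bilevel optimization. arXiv:2306.14853, 2023.
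- S. W. Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, W. Yin. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.
- J. Geiping, M. Moeller. Parametric majorization for data-driven energy minimization methods. *ICCV*, 2019.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
- E. M. Kalmoun. On local minimizers of the gap penalty for generalized bilevel programs. arXiv:2612.32369, 2026.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- J. Luketina, M. Berglund, K. Greff, T. Raiko. Scalable gradient-based tuning of continuous regularization hyperparameters. *ICML*, 2016.
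- P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn. Data-driven inverse optimization with imperfect information. *Math. Programming*, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.
- H. Shen, T. Chen. On penalty-based bilevel gradient descent method. *ICML*, 2023.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Programming*, 2017.
- T. van Leeuwen, F. Herrmann. A penalty method for PDE-constrained optimization in inverse problems. *Inverse Problems*, 2016.
- X. Wang, R. Pan, R. Pi, J. Zhang. Effective bilevel optimization via minimax reformulation. arXiv:2305.13153, 2023.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.
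- Q. Xiao, T. Chen. Unlocking global optimality in bilevel optimization: a pilot study. arXiv:2408.16087, 2024.

## A Proofs and Useful Lemmas of Theorem 1

Translate the model parameters so that $L_1$ is minimized at $0$. For $\lambda,\lambda'\in\Lambda$, write

$$f=L_2(\cdot,\lambda),\quad F=L_2(\cdot,\lambda'),\quad u=u^*(\lambda),\quad u'=u^*(\lambda'),\quad\omega=\omega_\alpha^*(\lambda).$$

Put $G=f(\omega)-f(u)$ and $g=-\nabla f(\omega)$. Then $\Gamma^\alpha(\lambda)=L_1(\omega)+\alpha G$ and $\nabla L_1(\omega)=\alpha g$. Linearity in $\lambda$ gives

$$\tfrac1\alpha\langle\nabla\Gamma^\alpha(\lambda),\lambda-\lambda'\rangle=G+F(u)-F(\omega),\qquad\nabla F(u)=J(u)^\top(\lambda'-\lambda).\tag{6}$$

Define

$$q(y,v)=\langle y-\mu_2v,\,y-\ell_2v\rangle=\|y-\tfrac S2v\|^2-\tfrac{D^2}4\|v\|^2 .$$

The next lemma combines interpolation inequalities in the manner of Taylor et al. (2017).

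**Lemma 3.** *Let $\Phi$ be $\mu_2$-strongly convex and $\ell_2$-smooth with minimizer $z$, and let $n\ge1/D$.*

*(i) If $v=z-x$ and $y=-\nabla\Phi(x)$, then $q(y,v)\le0$ and $\Phi(x)-\Phi(z)\ge\frac12\langle y,v\rangle+\frac n2q(y,v)$.*

*(ii) For all $x,v$ there is $y$ with $\Phi(x+v)-\Phi(x)\ge\langle y,x+\frac v2-z\rangle+\frac n2q(y,v)$.*

*Proof.* Assume $z=0$ and $\Phi(0)=0$. The function $\phi=\Phi-\frac{\mu_2}2\|\cdot\|^2$ is convex and $D$-smooth. By Nesterov (2004, Theorem 2.1.5), with $a=\nabla\phi(x)$ and $a'=\nabla\phi(x')$,

$$\phi(x')-\phi(x)\ge\langle a,x'-x\rangle+\tfrac1{2D}\|a'-a\|^2.\tag{7}$$

Applying this to $x$ and $0$ in both orders gives

$$\tfrac1{2D}\|a\|^2\le\phi(x)\le\langle a,x\rangle-\tfrac1{2D}\|a\|^2.\tag{8}$$

**For claim (i):** By (8), $q(y,v)=\|a\|^2-D\langle a,x\rangle\le0$ and

$$\tfrac12\langle y,v\rangle+\tfrac1{2D}q(y,v)=\tfrac{\mu_2}2\|x\|^2+\tfrac1{2D}\|a\|^2\le\Phi(x).$$

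Since $q(y,v)\le0$, we may replace $1/D$ on the left by $n$.

**For claim (ii):** Let $x'=x+v$, $\bar x=x+v/2$ and $\theta=\frac{nD-1}{nD+1}\in[0,1)$. By (8),

$$\phi(x')-\phi(x)\ge-\langle a,x\rangle+\tfrac1{2D}(\|a\|^2+\|a'\|^2).$$

Add $1-\theta$ times this to $\theta$ times (7), and minimize over $a'$ and $a$:

$$\begin{aligned}\phi(x')-\phi(x)&\ge\langle a,\theta v-(1-\theta)x\rangle+\frac{\|a'-\theta a\|^2+(1-\theta^2)\|a\|^2}{2D}\\&\ge-\frac{D\,\|\frac{1+\theta}2v-(1-\theta)\bar x\|^2}{2(1-\theta^2)}=\frac D2\langle v,\bar x\rangle-\frac{nD^2}8\|v\|^2-\frac{\|\bar x\|^2}{2n}.\end{aligned}$$

Passing from $\phi$ to $\Phi$ adds $\mu_2\langle v,\bar x\rangle$. The resulting bound equals $\langle y,\bar x\rangle+\frac n2q(y,v)$ at $y=\frac S2v-\bar x/n$. ∎

### A.1 Proof of Lemma 1

**The case $t<1$.** From $\|g\|^2\le2\ell_2G$ and $\|\omega\|\le\alpha\|g\|/\mu_1$ we get $\frac{\ell_2}2\|\omega\|^2\le t^2G$. Also $L_1(\omega)\le\alpha^2\|g\|^2/(2\mu_1)\le\alpha tG$, so $\Gamma^\alpha(\lambda)\le\alpha(1+t)G$. Next,

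$$F(\omega)-F(u)\le\frac{\ell_2}2\|\omega-u'\|^2\le\frac{\ell_2}2\Big(\frac{\|\omega\|^2}t+\frac{\|u'\|^2}{1-t}\Big)\le tG+\frac{\ell_2\,\mathcal L(\lambda')}{\mu_1(1-t)}.$$

By (6), $\langle\nabla\Gamma^\alpha(\lambda),\lambda-\lambda'\rangle\ge\alpha(1-t)G-\frac t{1-t}\mathcal L(\lambda')$, which gives the stated constants.

**The general case.** Put $a=\alpha/\mu_1$, $b=\alpha/\ell_1$ and $v=u-\omega$. Fix $n\ge1/D$. Apply Lemma 3(i) to $f$ and Lemma 3(ii) to $F$, both at $x=\omega$. For some $y$,

$$G+F(u)-F(\omega)\ge\tfrac12\langle g+y,v\rangle+\langle y,\omega-u'\rangle+\tfrac n2\big(q(g,v)+q(y,v)\big).$$

The inequality $q\le0$ of Lemma 3(i), applied to $L_1$ with its own moduli, reads $\langle\omega-ag,\omega-bg\rangle\le0$. This also holds when $\mu_1=\ell_1$, since then $\omega=ag$. Equivalently, $\|\omega-\frac{a+b}2g\|\le\frac{a-b}2\|g\|$. With $r_\pm=(y\pm g)/2$, we obtain

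$$\langle y,\omega\rangle\ge\tfrac{a+b}2\langle y,g\rangle-\tfrac{a-b}4(\|y\|^2+\|g\|^2)=b\|r_+\|^2-a\|r_-\|^2 .$$

Therefore $G+F(u)-F(\omega)+\langle y,u'\rangle$ is at least

$$(n-a)\|r_-\|^2+(n+b)\|r_+\|^2-(nS-1)\langle r_+,v\rangle+nP\|v\|^2.\tag{9}$$

This form is positive definite if $n>a$ and $(nS-1)^2<4nP(n+b)$. The second condition holds at $n_0=\max\{a,1/D\}$:

- If $n_0=1/D$, its left side is $4\mu_2^2/D^2<4P/D^2$.
- If $n_0=a$, then $aS>1$, and the condition reads $S-\mu_1/\alpha<2\sqrt{(1+1/\kappa_1)P}$. This is exactly $\alpha<\alpha_c$.

Take $n$ slightly larger than $n_0$. Then (9) is at least $c(\|y\|^2+\|g\|^2)$, for some $c>0$ depending only on $\alpha$ and the four moduli. Minimizing over $y$ gives

$$G+F(u)-F(\omega)\ge c\|g\|^2-\|u'\|^2/(4c).$$

The lemma follows from (6), because $\Gamma^\alpha(\lambda)\le\big(\frac{\alpha^2}{2\mu_1}+\frac\alpha{2\mu_2}\big)\|g\|^2$ and $\|u'\|^2\le2\mathcal L(\lambda')/\mu_1$. ∎

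### A.2 Proof of Lemma 2

**For claim (i):** Choosing $\omega=u$ in (2) shows $\Gamma^\alpha\le\mathcal L$. Hence $G\le\mathcal L(\lambda)/\alpha$, so $\omega\to u$ and $\Gamma^\alpha(\lambda)\to\mathcal L(\lambda)$ as $\alpha\to\infty$. Danskin's theorem gives $\partial_\alpha\Gamma^\alpha=G$, so

$$\partial_\alpha(A_\alpha\Gamma^\alpha)=G-\frac{\ell_1L_1(\omega)}{\alpha^2\mu_2}\le\frac{\|g\|^2}{2\mu_2}-\frac{\|\alpha g\|^2}{2\alpha^2\mu_2}=0 .$$

Thus $A_\alpha\Gamma^\alpha$ is nonincreasing with limit $\mathcal L$.

**For claim (ii):** Use $\omega$ as a candidate in (2) at $\lambda'$:

$$\Gamma^\alpha(\lambda')\le L_1(\omega)+\alpha\big(F(\omega)-F(u')\big)\le L_1(\omega)+\alpha\big(F(\omega)-F(u)\big)+\tfrac\alpha{2\mu_2}\|\nabla F(u)\|^2 .$$

Now substitute both identities in (6). ∎

### A.3 Proof of Theorem 1

**For claim (1):** At a stationary point, Lemma 1 with an optimal $\lambda'$ gives $\Gamma^\alpha(\lambda)\le(c_2/c_1)\mathcal L^*$. Apply Lemma 2(i). The explicit constant follows from $A_\alpha=1+\kappa_1\kappa_2/t$.

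**For claim (2):** Let $e_1=(1,0)^\top$, $Q=\mathrm{diag}(\ell_1,\mu_1)$ and

$$H(a,\xi)=\begin{pmatrix}a&\xi\\\xi&S-a\end{pmatrix}.$$

If $\xi^2\le Sa-a^2-P$, this matrix has trace $S$ and determinant at least $P$. Its eigenvalues then lie in $[\mu_2,\ell_2]$.

Take $a=\sqrt{P/(1+1/\kappa_1)}$. Since $\alpha_c<\infty$,

$$Sa-(1+1/\kappa_1)a^2-P=a\mu_1/\alpha_c>0 .$$

We may therefore set $\xi=\sqrt{Sa-a^2-P}$ and $H_\pm=H(a,\pm\xi)$. The vector $\omega_0=Q^{-1}H_+e_1$ satisfies

$$-e_1^\top H_-\omega_0=\xi^2/\mu_1-a^2/\ell_1=a/\alpha_c .$$

Let $u_0=\omega_0+e_1/\alpha$, with $1/\infty=0$. On $\Lambda=[0,1]$, define

$$L_1(u)=\tfrac12u^\top Qu,\qquad L_2(u,\lambda)=\tfrac{1-\lambda}2(u-u_0)^\top H_+(u-u_0)+\tfrac\lambda2u^\top H_-u .$$

Since $u_0\neq0$, we have $u^*(\lambda)=0$ exactly when $\lambda=1$. By Lemma 2(i), both $\mathcal L$ and $\Gamma^\alpha$ vanish at $1$ and are positive elsewhere.

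For finite $\alpha$, write $\omega=\omega_\alpha^*(0)$ and $v=u_0-\omega$. For any choice of $u_0$, (3) gives

$$(\Gamma^\alpha)'(0)=-\alpha\big(v^\top H_-\omega+\tfrac12v^\top(H_++H_-)v\big).\tag{10}$$

For our choice, $Q\omega_0+\alpha H_+(\omega_0-u_0)=0$. So $\omega=\omega_0$, $v=e_1/\alpha$ and

$$(\Gamma^\alpha)'(0)=a\,(1/\alpha_c-1/\alpha).$$

For $\alpha=\infty$, implicit differentiation gives $(u^*)'(0)=-H_+^{-1}H_-\omega_0$. Hence $\mathcal L'(0)=-e_1^\top H_-\omega_0=a/\alpha_c$, and the same formula holds.

Thus $0$ is a strict local minimizer if $\alpha>\alpha_c$, and is stationary if $\alpha=\alpha_c$. Finally, take $p$ independent copies of this instance. Both $\mathcal L$ and $\Gamma^\alpha$ are sums over the copies, which proves the claim. ∎

## B Proof of Theorem 2

### B.1 The Affine Lower Bound

Put $\gamma=1/(\alpha^*m)=D^2/(4P\mu_1)$. Then $\rho^*=1+\gamma\ell_1$, and $\chi:=1+\gamma\mu_1=S^2/(4P)$ is the Kantorovich constant of the inner problem. Keep the notation $u,u',F$ of Appendix A, and let $x=u-u'$ and $w=\nabla L_1(\tilde\omega)$. Optimality in (4) gives

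$$u=\tilde\omega+\gamma w,\qquad M(\lambda)=L_1(\tilde\omega)+\tfrac\gamma2\|w\|^2,\qquad s(\lambda)=-J(u)w/m .$$

Lemma 3(i) gives $\|\nabla F(u)-\frac S2x\|\le\frac D2\|x\|$. We have $S/(2m)=\chi$ and $D^2/(2m)^2=\chi^2-\chi$, so by (6),

$$\langle s(\lambda),\lambda-\lambda'\rangle=\tfrac1m\langle w,\nabla F(u)\rangle\ge\chi\langle w,x\rangle-\sqrt{\chi^2-\chi}\,\|w\|\|x\| .$$

Since $u'-\tilde\omega=\gamma w-x$, strong convexity of $L_1$ gives

$$\mathcal L(\lambda')\ge L_1(\tilde\omega)+\frac{\chi^2-1}{2\mu_1}\|w\|^2-\chi\langle w,x\rangle+\frac{\mu_1}2\|x\|^2 .$$

Add the two inequalities and minimize over $\|x\|$:

$$\mathcal L(\lambda')+\langle s(\lambda),\lambda-\lambda'\rangle\ge L_1(\tilde\omega)+\frac{\chi-1}{2\mu_1}\|w\|^2=M(\lambda).$$

This is the first half of (5). For the second half, smoothness and $\|w\|^2\le2\ell_1L_1(\tilde\omega)$ give

$$\mathcal L(\lambda)\le L_1(\tilde\omega)+\tfrac\gamma2\|w\|^2+(1+\gamma\ell_1)\tfrac\gamma2\|w\|^2\le(1+\gamma\ell_1)M(\lambda).\qquad∎$$

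### B.2 The Matching Hardness Result

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998).

**Label Cover.** *For every $\nu>0$ there is an integer $k$ for which the following problem is NP-hard. The input is a bipartite graph with edge set $E$ and a map $\pi_e:[k]\to[k]$ for each edge. A labeling of the vertices by $[k]$ satisfies $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$. The task is to distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than $\nu|E|$ edges.*

Encoding such games by fractional labels is a classical device in hardness proofs for nonlinear programs (Bellare and Rogaway, 1995). We combine it with a two-dimensional block whose cost at the midpoint of an interval is almost $\rho^*$ times its cost at the endpoints.

**The block.** Use $Q$ and $H(\cdot,\cdot)$ from A.3. Since $Sm-m^2-P=m^2D^2/(4P)$ and $\rho<\rho^*$, there is a rational $\xi$ with

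$$\xi^2\le Sm-m^2-P\qquad\text{and}\qquad1+\kappa_1\xi^2/m^2>\rho .$$

For $y\in[-1,1]$, let $H_y=H(m,y\xi)$. Its eigenvalues lie in $[\mu_2,\ell_2]$. Let $b(y)$ be the affine function with $b(\pm1)=H_{\pm1}Q^{-1}H_{\pm1}e_1$, and set

$$z(y)=H_y^{-1}b(y),\qquad\varphi(y)=\tfrac12z(y)^\top Qz(y),\qquad\beta=m^2/\ell_1+\xi^2/\mu_1 .$$

Then $z(\pm1)=Q^{-1}H_{\pm1}e_1$, so $\varphi(\pm1)=\beta/2$. The vectors $b(\pm1)$ have first coordinate $\beta$ and opposite second coordinates. Hence $z(0)=\beta e_1/m$ and

$$\varphi(0)/\varphi(1)=\ell_1\beta/m^2=1+\kappa_1\xi^2/m^2>\rho .$$

Let $C$ be a Lipschitz constant of $\varphi$ on $[-1,1]$. Fix a rational $\nu\in(0,1]$ with

$$\varphi(0)-C(\sqrt{6\nu}+\nu)>\rho\,\varphi(1),\tag{11}$$

and take a Label Cover instance for this $\nu$.

**The instance.** The hyperparameter $\lambda$ consists of a vector $x_v\in[0,1]^k$ for each vertex $v$, and a number $y_{e,\sigma}\in[-1,1]$ for each edge $e$ and each $\sigma\in\{\pm1\}^k$. Let $n=2^k|E|$. Write $T\lambda=c$ for the following equations, taken over all vertices, edges $e=(v,w)$, labels $j$ and sign vectors $\sigma$:

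$$\sum_ix_v(i)=1,\qquad x_w(j)=\sum_{i:\,\pi_e(i)=j}x_v(i),\qquad y_{e,\sigma}=\langle\sigma,x_w\rangle .$$

Choose an integer $W=O(\sqrt n)$ with $\frac{\mu_1}2W^2\nu^2\ge n\varphi(0)$. The model $u$ consists of blocks $z_{e,\sigma}\in\mathbb R^2$ and a vector $r$ with one coordinate per equation. Define

$$\begin{aligned}L_1&=\sum_{e,\sigma}\tfrac12z_{e,\sigma}^\top Qz_{e,\sigma}+\tfrac{\mu_1}2\|r\|^2,\\ L_2&=\sum_{e,\sigma}\Big(\tfrac12z_{e,\sigma}^\top H_{y_{e,\sigma}}z_{e,\sigma}-\langle b(y_{e,\sigma}),z_{e,\sigma}\rangle\Big)+\tfrac{\mu_2}2\|r\|^2-\mu_2W\langle r,T\lambda-c\rangle .\end{aligned}$$

Assumption 1 holds, and

$$\mathcal L(\lambda)=\sum_{e,\sigma}\varphi(y_{e,\sigma})+\tfrac{\mu_1}2W^2\|T\lambda-c\|^2 .$$

Set $V=n\varphi(1)$. The construction takes polynomial time because $k$ is constant. Since $z(y)$ is bounded, the entries of $J(u^*(\lambda))$ are $O(W)$. So $B$, $R$ and $1/V$ are polynomially bounded.

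**Completeness.** Suppose a labeling satisfies every edge. Let each $x_v$ be the indicator vector of its label, and put $y_{e,\sigma}=\langle\sigma,x_w\rangle\in\{\pm1\}$. All equations hold, so $\mathcal L^*\le V$.

**Soundness.** Suppose no labeling satisfies more than $\nu|E|$ edges, and take any $\lambda\in\Lambda$. If some equation is violated by more than $\nu$, then $\mathcal L(\lambda)\ge n\varphi(0)>\rho V$.

Otherwise every $x_v$ has total mass at most $2$. We can therefore label the vertices independently at random so that $v$ receives label $i$ with probability at least $x_v(i)/2$. An edge $e=(v,w)$ is then satisfied with probability at least

$$\frac14\sum_jx_w(j)\sum_{i:\,\pi_e(i)=j}x_v(i)\ge\frac14\sum_jx_w(j)\big(x_w(j)-\nu\big)\ge\frac{\|x_w\|^2-2\nu}4 .$$

The average of $\|x_w\|^2$ over the edges is thus at most $6\nu$. The average of $\langle\sigma,x_w\rangle^2$ over $\sigma$ equals $\|x_w\|^2$. By Cauchy–Schwarz, the average of $|y_{e,\sigma}|$ is at most $\sqrt{6\nu}+\nu$. Now $\varphi(y)\ge\varphi(0)-C|y|$ and (11) give $\mathcal L(\lambda)>\rho V$. ∎

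## C Proofs of Theorems in Section 3

Let $\lambda^*$ minimize $\mathcal L$.

### C.1 Proof of Theorem 3

In the notation of B.1,

$$\|s(\lambda)\|^2\le B^2\|w\|^2/m^2\le2\ell_1B^2M(\lambda)/m^2,$$

so $\eta\|s(\lambda)\|^2\le2\epsilon M(\lambda)$. An error $e_k$ moves the projected point by at most $\eta\|e_k\|$. It therefore changes the squared distance to $\lambda^*$ by at most $2R\eta\|e_k\|$. Nonexpansiveness of the projection and (5) give

$$\|\lambda_{k+1}-\lambda^*\|^2\le\|\lambda_k-\lambda^*\|^2-2\eta\big((1-\epsilon)M(\lambda_k)-\mathcal L^*\big)+2R\eta\|e_k\| .$$

Summing over $k$,

$$\frac{1-\epsilon}K\sum_{k<K}M(\lambda_k)\le\mathcal L^*+\frac{R^2}{2\eta K}+\frac\delta K .$$

The theorem follows from $\mathcal L\le\rho^*M$. ∎

### C.2 Proof of Theorem 4

Consider a step $\lambda\to\lambda^+$ with error $e$ in a stage with penalty $\alpha$ and step size $\eta$. For any $\lambda'\in\Lambda$, optimality of the projection gives

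$$\langle\nabla\Gamma^\alpha(\lambda)+e,\lambda^+-\lambda'\rangle\le\frac{\|\lambda-\lambda'\|^2-\|\lambda^+-\lambda'\|^2-\|\lambda^+-\lambda\|^2}{2\eta}.$$

Adding Lemma 2(ii) at the pair $\lambda,\lambda^+$ yields

$$\Gamma^\alpha(\lambda^+)-\Gamma^\alpha(\lambda)+\langle\nabla\Gamma^\alpha(\lambda),\lambda-\lambda'\rangle\le\frac{\|\lambda-\lambda'\|^2-\|\lambda^+-\lambda'\|^2}{2\eta}+R\|e\|.\tag{12}$$

**For claim (1):** With $\lambda'=\lambda$, (12) shows that a step increases $\Gamma^\alpha$ by at most $R\|e\|$. From stage $i$ onward, a step thus increases $A_\alpha\Gamma^\alpha$ by at most $A_{\alpha_i}R\|e\|$. By Lemma 2(i), raising the penalty does not increase this quantity, and it always bounds $\mathcal L$ from above.

**For claim (2):** Sum (12) over stage $0$ with $\lambda'=\lambda^*$, and use Lemma 1 and $\Gamma^{\alpha_0}\ge0$. Some $k<K_0$ then satisfies

$$c_1\Gamma^{\alpha_0}(\lambda_k^0)\le c_2\mathcal L^*+\frac{\Gamma^{\alpha_0}(\lambda_0^0)+R^2/(2\eta_0)+\delta}{K_0}.$$

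Apply claim (1) with $\bar\lambda=\lambda^0_k$.

**For claim (3):** Sum (12) over stage $i$, taking $\lambda'=\lambda$ at each step, and use $\Gamma^{\alpha_i}\ge0$. ∎
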